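# The Depth at Which Minimal Filling Architectures Stop Being Unimodal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dao and Rodriguez proved that minimal filling architectures of polynomial neural networks are unimodal through depth three, and that this fails at depth four. Their counterexamples have two inputs. We determine, up to an additive constant, how far the depth bound improves with the number $n$ of inputs. For activation degree $r\ge2$, put
$$\tau_r(n)=\Big(1-\frac1r\Big)\log_r n+\frac1r\log_r\ln n .$$
Every minimal filling architecture of depth at most $\tau_r(n)-2$ is unimodal. Conversely, once $n$ is large in terms of $r$, there is a nonunimodal one at every depth at least $\tau_r(n)+11$. These counterexamples have many outputs. They are certified by an exact dimension formula that holds at the boundary between filling and non-filling architectures.

## 1. Minimal Filling Architectures and the Depth Threshold

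A network with polynomial activation parameterizes an algebraic variety, and neuroalgebraic geometry reads properties of the network from this variety [MSMTK]. This article concerns the smallest widths for which the variety is the whole function space.

**Definition 1.1.** Fix $r\ge 2$. A *polynomial neural network* with *architecture* $\mathbf d=(d_0,\dots,d_L)$ and *depth* $L$ is a map $W_L\sigma W_{L-1}\cdots\sigma W_1$. Here $W_i$ is a real $d_i\times d_{i-1}$ matrix and $\sigma$ raises each entry to the power $r$. The *neurovariety* $\mathcal V_{\mathbf d}$ is the Zariski closure of the set of these maps in the space of $d_L$-tuples of forms of degree $r^{L-1}$.

The architecture is *filling* if $\mathcal V_{\mathbf d}$ is this whole space. It is a *minimal filling architecture* (MFA) if, in addition, decreasing any hidden width makes it non-filling.

Throughout, $n=d_0\ge2$, $h=L-1$ and $D=r^h$. We write $N_l(e)=\binom{l+e-1}{e}$, $N(e)=N_n(e)$ and $N=N(D)$. The ambient space has dimension $d_LN$.

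Kileel, Trager and Bruna proposed the following, for arbitrary input and output widths.

**Conjecture 1.2** ([KTB, Conjecture 12]). *Every MFA is unimodal: $d_0\le\dots\le d_i\ge\dots\ge d_L$ for some $i$.*

Dao and Rodriguez [DR] disproved it with $(2,3,4,5,4,6,4,1)$ for $r=2$ and $(2,6,5,38,1)$ for $r=6$. They also proved the following facts.

**Theorem 1.3** ([DR, Section 3 and Appendix C]). *Let $\mathbf d$ be an MFA with $L\ge2$. Then $d_1\ge d_0$, $d_h\ge\min\{d_L,N\}$, and $d_i\le N(r^i)$ for $1\le i\le h$. Every MFA of depth at most three is unimodal.*

The number three cannot be raised for all $r$ and $n$ at once. However, all counterexamples in [DR] have $n=2$. Our main result gives the correct bound as a function of $n$.

**Theorem 1.4.** *Fix $r\ge2$, and let $\tau=\tau_r(n)=(1-\frac1r)\log_r n+\frac1r\log_r\ln n$.*

*(a) If $L\le\tau-2$, then every MFA of depth $L$ with $n$ inputs is unimodal.*

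*(b) There is $n_0(r)$ such that, for all $n\ge n_0(r)$ and all $L\ge\tau+11$, some MFA of depth $L$ with $n$ inputs is not unimodal.*

Part (b) is the harder half. Our valley lies in an early layer, and the layers before it hold only $N^{o(1)}$ parameters. To show that these parameters are needed, we construct a filling architecture whose dimension count has no slack.

Earlier dimension results do not reach this case. The nondefectivity theorems of [FRWY, UBDC, MM] for general widths take $r$ large compared with the widths, for instance $r\ge2d_i-1$. The general theorem of [BC] on secant varieties omits a window around the filling rank. If the earlier weights are frozen, the last two layers parameterize a secant variety of a Segre product $\mathbb P^{d_L-1}\times X$. Its dimension is known for every $X$ when $d_h\le d_L$ [BBCC, Theorem 5.4]. We need $d_h>d_L$, with $X$ moving in a family. Theorem 2.4 supplies this case.

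We compute over $\mathbb C$, which does not change generic Jacobian ranks. Let $S_e$ be the space of forms of degree $e$ in $S=\mathbb C[x_1,\dots,x_n]$. For a subspace $U\subseteq S_e$, let $U^k$ be the span of all products of $k$ elements of $U$. By polarization, $U^k$ is spanned by $k$th powers of elements of $U$.

**Definition 1.5.** The *preactivations* of layer $i$ are the entries of $W_i\sigma\cdots\sigma W_1x$. The *feature space* $H_i\subseteq S_{r^i}$ is the span of their $r$th powers, and $H_0=S_1$. As the weights vary generically, $H_i$ sweeps out an irreducible family in a Grassmannian. We denote the dimension of this family by $\rho_i$.

## 2. The Counterexamples: $L\ge\tau_r(n)+11$

The following is Theorem 1.4(b), with the position of the valley specified.

**Theorem 2.1.** *Fix $r\ge2$. Let $n$ be sufficiently large, and let $j$ be the least integer with $r^j\ge6\log_2n$. For every $L\ge\tau+11$ there is an MFA of depth $L$ with $d_0=n$ and $d_{j-1}>d_j<d_{j+1}$.*

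The proof has three steps. We (i) give conditions under which parameter counts are exact, (ii) show that a narrow layer $j$ can still generate $S_D$, and (iii) choose the last widths so that the count equals the ambient dimension.

### 2.1 Exact parameter counts

The first lemma is a variant of the trisecant lemma.

**Lemma 2.2.** *Let $U\subseteq S_e$, with $e\geq1$, contain two coprime forms. Let $k\ge2$ and $d\le\frac12\dim U^k$. For generic $g_1,\dots,g_d\in U$ and each $b$, the forms $g_l^k$ with $l\ne b$ are linearly independent modulo the ideal $(g_b^{\lceil k/2\rceil})$.*

*Proof.* Put $X(g)=U^k\cap(g^{\lceil k/2\rceil})$. Generic $g,g'\in U$ are coprime, so $X(g)\cap X(g')$ consists of multiples of $(gg')^{\lceil k/2\rceil}$ of degree $ke$. It therefore has dimension at most one. Hence $2\dim X(g)\le\dim U^k+1$, and $X(g)$ has codimension at least $d-1$ in $U^k$. Since $k$th powers span $U^k$, any $d-1$ generic ones are independent modulo $X(g)$. ∎

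**Lemma 2.3.** *(a) Every architecture satisfies*
$$\rho_i\le\rho_{i-1}+d_i(d_{i-1}-1),\qquad \rho_i\le d_i(N(r^{i-1})-1),\qquad \dim\mathcal V_{\mathbf d}\le\rho_h+d_hd_L .$$

*(b) Suppose the generic $H_{i-1}$ has dimension $d_{i-1}$, contains two coprime forms, and satisfies $d_i\le\frac12\dim H_{i-1}^r$. Suppose also that $d_i\ge d_{i-1}$ or $\rho_{i-1}=0$. Then the generic $H_i$ has dimension $d_i$, and the first bound in (a) is an equality.*

*Proof.* The space $H_i$ is determined by the tuple of preactivations up to scaling,
$$([f_1],\dots,[f_{d_i}])\in\mathbb P(H_{i-1})^{d_i}\subseteq\mathbb P(S_{r^{i-1}})^{d_i}.$$
Each output lies in $H_h$. This proves (a).

In (b), these tuples form a family of dimension exactly $\rho_{i-1}+d_i(d_{i-1}-1)$, because $H_{i-1}$ is either their span or constant. By Lemma 2.2, the $f_b^r$ are independent and $H_i\cap(f_b^{r-1})=\langle f_b^r\rangle$. If a variation $(\dot f_b)$ fixes $H_i$ to first order, then $f_b^{r-1}\dot f_b\in H_i$, so $\dot f_b\in\langle f_b\rangle$. Thus $([f_b])\mapsto H_i$ has injective differential. ∎

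The next theorem treats the last two layers. It is proved in Appendix A.

**Theorem 2.4.** *Let $L\ge3$ and $n\ge4\cdot26^{r+1}$. Put*
$$a=d_{h-1},\quad \alpha=a-1,\quad M=d_h,\quad q=d_L,\quad c=N-M,\quad z=qc-M\alpha .$$
*Assume the following for generic weights.*

- **(H1)** $H_{h-1}^r=S_D$ *and* $2n\le a\le\frac12\dim H_{h-2}^r$.
- **(H2)** $c/4\le\alpha\le3c/4$ *and* $\rho_{h-2}+d_{h-2}\le c/4$.
- **(H3)** $c\le N/30$ *and* $z\le N/30$.

*Then $\operatorname{codim}\mathcal V_{\mathbf d}=\max\{0,\ z-\rho_{h-1}\}$.*

### 2.2 A chain of monomial spaces

We need two facts about factoring monomials, proved in Appendix B.

**Lemma 2.5.** *Let $k,E\ge1$ and $kE\le m$. There is a set $G$ of monomials of degree $E$ in $m$ variables such that every monomial of degree $kE$ is a product of $k$ elements of $G$, and*
$$|G|\le(kE)^5\Big(\frac{40m}{kE}\Big)^E .$$

**Lemma 2.6.** *Color the variables, and let $p\ge2$. A monomial of degree $ke$ that uses at most $k(p-1)+1$ colors is a product of $k$ monomials of degree $e$, each using at most $p$ colors.*

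For the rest of this section, $r$ is fixed and $n\to\infty$. All estimates are uniform in $L\ge\tau+11$. Put
$$m=\lfloor n/34\rfloor,\qquad E=r^j,\qquad e=r^{j-1},\qquad i_0=\lceil\tau\rceil+5,\qquad D_0=r^{i_0}.$$
For large $n$ we have $2\le j<i_0\le h-5$, $e<9\ln n$, and $\sqrt n\le D_0\le m$.

Rename $34m$ of the variables $x_{l,v}$, with *color* $1\le l\le34$ and $1\le v\le m$. These 34 colors are called *full*. The remaining variables, fewer than 34, are named $x_{35,1},x_{35,2},\dots$ and have color 35. The *shadow* of a monomial is its image under $x_{l,v}\mapsto y_v$.

Let $G_j$ be the set given by Lemma 2.5 in the variables $y_1,\dots,y_m$, with $kE=D_0$. Let $G_{i+1}$ be the set of products of $r$ elements of $G_i$. For $i\ge i_0$, the set $G_i$ contains all monomials of degree $r^i$. Every $G_i$ contains the pure powers $y_v^{r^i}$, since $y_v^{D_0}$ factors over $G_j$.

Set $p_i=3$ for $j\le i\le h-5$, and
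$$(p_{h-4},p_{h-3},p_{h-2},p_{h-1},p_h)=(4,6,10,18,35).$$
Let $U_i\subseteq S_{r^i}$ be spanned by the monomials with at most $p_i$ colors and shadow in $G_i$, and let $u_i=\dim U_i$. Then $U_h=S_D$, and $U_i$ contains the $r^i$th power of every variable. For $h-5\le i\le h-1$,
$$N_{p_im}(r^i)\le u_i\le2^{35}N_{p_im}(r^i).\tag{1}$$
For $1\le p\le33$ and $t\ge\sqrt n$, we also have
$$\frac{N_{(p+1)m}(t)}{N_{pm}(t)}=\prod_{l=pm}^{(p+1)m-1}\frac{t+l}{l}\ge(1+n^{-1/2})^m\to\infty.\tag{2}$$

**Lemma 2.7.** *The spaces $U_i$ have the following properties.*

1. $u_j\le35^3N(e)/n$.
2. *For $j\le i<h$, the space $U_{i+1}$ has a basis consisting of $r$th powers of elements of $U_i$.*
3. *For $j\le i<h$, we have $u_{i+1}\ge\frac m2u_i$.*
4. *We have $\dim U_i^r\ge2u_{i+1}$ for $j\le i\le h-6$, and $\dim U_i^r\ge14u_{i+1}$ for $h-5\le i\le h-2$.*

*Proof.* *Part 1.* A monomial of $U_j$ is specified by three colors, a shadow, and a coloring of its $E$ factors. Therefore
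$$u_j\le35^3\,3^E|G_j|\le35^3n^5(4n/D_0)^E.$$
Since $D_0\ge32r^\tau$, we have $8n/D_0\le\frac14(n/\ln n)^{1/r}\le(n/e)^{1/r}$. Hence $(8n/D_0)^E\le(n/e)^e\le N(e)$. Now use $2^E\ge n^6$.

*Part 2.* For a set $I$ of colors, let $S[I]$ be the subring generated by the variables of these colors. It suffices to show that
$$U_{i+1}=\sum_{|I|=p_{i+1}}(U_i\cap S[I])^r .$$
The inclusion $\supseteq$ follows from the definitions. For the other inclusion, take a monomial of $U_{i+1}$. If $i\le h-6$, lift a factorization of its shadow. If $i\ge h-5$, the shadow condition is vacuous and $p_{i+1}\le2p_i-1$, so Lemma 2.6 applies.

*Part 3.* For a monomial $\mu\in U_i$, choose a full color that occurs in $\mu$, or color 1 if there is none. Each of the $m$ variables $x$ of this color gives $\mu x^{(r-1)r^i}\in U_{i+1}$. A monomial arises in this way at most twice, because $x$ accounts for at least half of its degree.

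*Part 4.* For $h-5\le i\le h-2$, Lemma 2.6 shows that $U_i^r$ contains all monomials of degree $r^{i+1}$ in any $2p_i-1=p_{i+1}+1$ full colors. The claim follows from (1) and (2).

Now let $i\le h-6$. Factor each monomial of $U_{i+1}$ as $\mu=\mu_1\mu'$, with monomials $\mu_1\in U_i$ and $\mu'\in U_i^{r-1}$. At least 31 full colors $l'$ are absent from $\mu$. For each of them, modify $\mu_1$ as follows.

- If some color $l$ occurs in both $\mu_1$ and $\mu'$, change all occurrences of $l$ in $\mu_1$ to $l'$.
- Otherwise $\mu_1$ has at most two colors. Its degree is at least four, so some color $l$ occurs twice. Change one occurrence to $l'$.

In both cases the new $\mu_1$ has the same shadow and at most three colors. So the new product $\tilde\mu$ lies in $U_i^r$. It has at most four colors, including $l$ and $l'$, and changing $l'$ back to $l$ recovers $\mu$. Thus each $\tilde\mu$ arises from at most 12 pairs $(\mu,l')$, and $\dim U_i^r\ge\frac{31}{12}u_{i+1}$. ∎

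### 2.3 Choosing the widths

Put $A=u_{h-1}$. For integers $0\le s\le u_{h-3}$ and $A\le a\le7A$, define $d_1,\dots,d_{h-1}$ by
$$d_i=\begin{cases}N(r^i),& i<j,\\ 2^ru_j,& i=j,\\ u_{h-3}+s,& i=h-3,\\ a,& i=h-1,\\ u_i,&\text{otherwise.}\end{cases}\tag{3}$$
By Lemma 2.7, we have $d_j=o(N(e))$, and $d_{i+1}\ge2d_i$ for $j\le i\le h-2$.

**Lemma 2.8.** *For all such $s$ and $a$, hypothesis (H1) holds, and*
$$\rho_i=\sum_{l=j}^id_l(d_{l-1}-1)\qquad(j\le i\le h-1).\tag{4}$$
*Moreover, $\rho_{h-2}+d_{h-2}=o(A)$ and $\rho_{h-1}+A=o(N)$.*

*Proof.* Generically $H_{j-1}=S_e$, so $\rho_{j-1}=0$. A monomial of degree $E$ is a product of $r$ elements of $S_e$. By polarization, it is a linear combination of $2^r$ of their $r$th powers. With Lemma 2.7(2), this gives weights for which $H_i\supseteq U_i$ for all $j\le i\le h-1$.

By semicontinuity, the generic $H_i$ contains two coprime forms and has $\dim H_i^r\ge\dim U_i^r$. In particular, $H_{h-1}^r=S_D$. Lemma 2.7(4) gives $d_{i+1}\le\frac12\dim H_i^r$ for $j\le i\le h-2$. The same holds for $i=j-1$, since $d_j=o(N(e))$. Now (4) follows by induction from Lemma 2.3(b).

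We have $A\ge u_{h-3}\ge N_m(D_0)\ge2^{\sqrt n-1}$. Hence $a\ge2n$, which completes (H1).

The first term of (4) is at most $n^{2e}\le u_{h-3}$, and the later terms at least double at each step. Thus $\rho_i\le3d_id_{i-1}$ for $i=h-2$ and $i=h-1$. Using (1), (2) and $N_l(t)N_{l'}(t')\le N_{l+l'}(t+t')$, we obtain
$$\rho_{h-2}+d_{h-2}=O\big(N_{16m}(D/r)\big)=o(A),\qquad \rho_{h-1}+A=O\big(N_{28m}(D)\big)=o(N).\qquad∎$$

**Lemma 2.9.** *For every integer $0\le\kappa\le N/60$, one can choose $s$, $a$, $d_h$ and $d_L$ so that (H1)–(H3) hold and $z=\rho_{h-1}+\kappa$.*

*Proof.* It suffices to find integers $c\in[4A,8A]$, $\alpha\in[c/4,3c/4]$ and $s\in[0,u_{h-3}]$ such that, with $a=\alpha+1$,
$$N\alpha+\rho_{h-1}+\kappa\equiv0\pmod c.\tag{5}$$
Indeed, we then set $d_h=N-c$ and $d_L=(d_h\alpha+\rho_{h-1}+\kappa)/c$. The three hypotheses follow from Lemma 2.8.

By (4), the left side of (5) equals $N'\alpha+\gamma s+\zeta$, where
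$$N'=N+d_{h-2}-1,\qquad\gamma=d_{h-2}+d_{h-4}-1,$$
and $\zeta$ does not depend on $\alpha$ or $s$. Note that $0<\gamma<N'\le2N$.

Put $K=\lceil(\ln N)^3\rceil$. Since $n\le D^2$, we have $\ln N\le n\ln(D+1)\le D^3$. Also $u_{h-3}\ge N_{21}(D/r^3)\ge(D/r^3)^{20}/20!$. Hence $K\le u_{h-3}\le A$ for large $n$. Consider the nonzero integer
$$N'\prod_{x\in\mathbb Z,\ |x|\le8A/K}(xN'-\gamma).$$
It is a product of at most $18A/K$ integers of absolute value at most $N^3$. So it has $O(A/\ln^2N)$ prime divisors. By the prime number theorem, $[4A,8A]$ contains at least $A/\ln N$ primes. Let $c$ be one that does not divide the product.

Then $N'$ is invertible modulo $c$. Let $x\equiv\gamma/N'\pmod c$ with $|x|\le c/2$. Our choice of $c$ gives $|x|>8A/K\ge c/K$. The solutions of (5) have the form $\alpha\equiv\alpha_0-xs\pmod c$. As $s$ runs from $0$ to $K$, this residue travels once around the circle $\mathbb R/c\mathbb Z$ or farther, in steps of length at most $c/2$. It therefore visits the closed arc $[c/4,3c/4]$. ∎

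*Proof of Theorem 2.1.* Let $\mathbf d$ be the architecture given by Lemma 2.9 with $\kappa=0$. It is filling by Theorem 2.4. By (4), the equation $z=\rho_{h-1}$ reads
$$d_LN=d_Ld_h+\sum_{i=j+1}^hd_i(d_{i-1}-1)+d_j(N(e)-1).\tag{6}$$
Decrease hidden widths to obtain an MFA $\mathbf d'\le\mathbf d$, and write $\rho_i'$ for its invariants. Lemma 2.3(a) gives
$$d_LN\le d_Ld_h'+\sum_{i=j+1}^hd_i'(d_{i-1}'-1)+\rho_j',\qquad \rho'_j\le d_j'(N(e)-1).$$
Each term is at most the corresponding term of (6), so all of them agree. Thus $d_i'=d_i$ for $i\ge j$, and in particular $d_j'<d_{j+1}'$. We also have $\rho_j'=d_j(N(e)-1)$. Applying Lemma 2.3(a) again,
$$d_j(N(e)-1)\le\rho_{j-1}'+d_j(d_{j-1}'-1)\le d_{j-1}'\big(N(e/r)+d_j\big).$$
Here $N(e/r)\le N(e-1)\le eN(e)/n$. So both $N(e/r)$ and $d_j$ are $o(N(e))$. It follows that $d_{j-1}'/d_j'\to\infty$, and $\mathbf d'$ has the required valley. ∎

## 3. Unimodality below the threshold

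We now show that the counterexamples cannot be made shallower by more than a constant. The argument cuts the network at one layer, as in the recursive dimension bound of [KTB].

**Lemma 3.1.** *Suppose $16D^r\le n^{r-1}\ln D$. Then every filling architecture satisfies $d_j\ge N(r^{j-1})$ for $2\le j\le h-1$.*

*Proof.* The hypothesis implies $D\le n$. Put $e=r^{j-1}$, $k=D/(re)$ and $T=N(e)$. Then $r\le e\le n$ and $2\le k\le T$. Suppose $d_j<T$.

The first output is a form of degree $k$ evaluated at the $r$th powers of $d_j$ elements of $S_e$. Since the architecture is filling, and $k!\ge(k/3)^k$,
$$(n/D)^D\le N\le T^2+\binom{T+k-1}{k}\le3\binom{T+k-1}{k}\le3(6T/k)^k .$$
Taking $k$th roots gives $(n/D)^{re}\le11T/k\le11e^2T/D$. We also have $T\le(6n/e)^e$, and $(11e^2)^{1/e}\le\sqrt{44}$ for $e\ge2$. Therefore
$$(n/D)^r<\frac{40n}{eD^{1/e}}\le\frac{16n}{\ln D}.$$
The last step uses $\exp(x)\ge\frac52x$ with $x=(\ln D)/e$. This contradicts the hypothesis. ∎

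**Theorem 3.2.** *Let $L\ge4$ and $16D^r\le n^{r-1}\ln D$. Then every MFA satisfies $d_0\le d_1\le\dots\le d_{L-2}$ and is unimodal.*

*Proof.* Theorem 1.3 and Lemma 3.1 give $d_0\le d_1$ and $d_{j-1}\le N(r^{j-1})\le d_j$ for $2\le j\le h-1$. So unimodality can fail only if $d_{h-1}>d_h<d_L$. But $d_h<d_L$ implies $d_h\ge N\ge d_{h-1}$, by Theorem 1.3. ∎

*Proof of Theorem 1.4(a).* By Theorem 1.3 we may assume $L\ge4$, so $D\ge8$. From $L\le\tau-2$ we get
$$D^r\le r^{r\tau-3r}\le n^{r-1}(\ln n)/64.$$
If $D\ge n^{1/4}$, this gives $16D^r\le n^{r-1}\ln D$. If $D<n^{1/4}$, then $n^{r-1}\ge n^{r/2}>D^{2r}\ge16D^r$. Theorem 3.2 applies in both cases. ∎

## 4. Further Consequences

Theorem 1.4 can also be read with the depth given and the input width varying.

**Corollary 4.1.** *Fix $r\ge2$. At each depth, only finitely many input widths admit a nonunimodal MFA. As $L\to\infty$, the largest one is $\Theta\big((r^{rL}/L)^{1/(r-1)}\big)$. For quadratic networks it is $\Theta(4^L/L)$.*

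*Proof.* Solve the inequalities of Theorem 1.4 for $n$, using $r^{r\tau}=n^{r-1}\ln n$. ∎

Dao and Rodriguez ask which neurovarieties are hypersurfaces [DR, Section 5]. Our construction gives infinitely many, for every activation degree.

**Corollary 4.2.** *Fix $r\ge 2$, let $n$ be sufficiently large, and let $L\ge\tau+11$. Every integer $0\le\kappa\le N/60$ is the codimension of a neurovariety of depth $L$ with $d_0=n$ and $d_L<d_{L-1}$.*

*Proof.* Combine Lemma 2.9 with Theorem 2.4. By (H2) and (H3), $q=(M\alpha+z)/c\le3M/4+N/30<M$. ∎

Because $d_L<d_{L-1}$, these hypersurfaces do not come from the rank bound that the last hidden layer imposes on the outputs.

## 5. Conclusion

For each $r\ge2$ and large $n$, the first depth at which Conjecture 1.2 fails with $n$ inputs is $\tau_r(n)+O(1)$, with an absolute implied constant. We have not optimized this constant or $n_0(r)$.

The positive result holds for every output width, whereas our counterexamples have output width of order $N$. We do not know whether the threshold is the same when $d_L=1$. A scalar-output analogue of Theorem 2.4 would be the natural first step.

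## Appendix A: Dimension at the Filling Boundary

We prove Theorem 2.4 by showing that a reduced Jacobian cannot have both a kernel and a cokernel. The final step uses Flanders' observation on spaces of matrices [F]. It is related to the passage from defectivity to weak defectivity [CC]. Counting dimensions according to the image of a map follows an idea from the theory of general quiver representations [S].

### A.1 Variations of the last hidden layer

Fix generic $W_1,\dots,W_{h-1}$, and write $V=H_{h-1}$ and $\rho=\rho_{h-1}$. By (H1), neither $V$ nor $H_{h-2}$ has a base point in $\mathbb P^{n-1}$. So $n$ generic elements of either space form a regular sequence. Let $g_1,\dots,g_a$ be the preactivations of layer $h-1$. By Lemma 2.2, their $r$th powers form a basis of $V$.

The first-order variations of $V$ form a $\rho$-dimensional subspace of $\operatorname{Hom}(V,S_{D/r}/V)$. Let $R\subseteq\operatorname{Hom}(V,S_{D/r})$ be its preimage.

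Choosing $W_h$ amounts to choosing $f=(f_1,\dots,f_M)\in V^{\oplus M}$. Let $\Omega$ be the open set on which the $f_b^r$ are independent. It is nonempty because $V^r=S_D$. Over $\Omega$, the quotient
$$Q=S_D/H_h,\qquad H_h=\langle f_1^r,\dots,f_M^r\rangle,$$
is a vector bundle of rank $c$. Let $T_b\subseteq Q$ be the image of $f_b^{r-1}V$.

The variations of $f$ induced by all the hidden weights, modulo scaling, form the space
$$\mathcal T=\Big\{(\dot f_b)\in\bigoplus_bS_{D/r}/\langle f_b\rangle\ :\ \text{some }\varphi\in R\text{ has }\dot f_b\equiv\varphi(f_b)\bmod V\text{ for all }b\Big\}.$$
Generic $f_1,\dots,f_M$ span $V$, so $\dim\mathcal T=M\alpha+\rho$.

**Lemma A.1.** *Let $f$ be generic. If $(\dot f_b)\in\mathcal T$ and $f_b^{r-1}\dot f_b\in H_h$ for all $b$, then $(\dot f_b)=0$. In particular, $\dim T_b=\alpha$.*

*Proof.* When $f_1,\dots,f_a$ is a basis of $V$, consider the linear map
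$$R\to Q^{\oplus a},\qquad\varphi\mapsto\big(f_k^{r-1}\varphi(f_k)\big)_{k\le a}.$$
Its kernel contains the endomorphisms of $V$ that are diagonal in this basis. We claim that generically it contains nothing else. By semicontinuity it suffices to check one point of $\Omega$. Take $f_k=g_k^r$ for $k\le a$, and take the other $f_b$ generic.

Fix $k\le a$. As the weights vary, $g_k$ moves in a variety of dimension at most $\rho_{h-2}+d_{h-2}$. So the space
$$Y=\{f_k^{r-1}\varphi(f_k):\varphi\in R\}$$
has dimension at most $a+\rho_{h-2}+d_{h-2}\le c+1$, by (H2). It contains $f_k^r$ and lies in the ideal $(g_k^{r(r-1)})$.

Apply Lemma 2.2 with exponent $r^2$, using $\dim H_{h-2}^{r^2}\ge\dim H_{h-2}^r\ge2a$ and $r(r-1)\ge\lceil r^2/2\rceil$. It shows that the $f_l^r$ with $l\le a$ and $l\ne k$ are independent modulo $Y$. Since $\dim Y+M-1\le N$ and $V^r=S_D$, they stay independent after we add the $M-a$ generic powers. Hence $f\in\Omega$ and $Y\cap H_h=\langle f_k^r\rangle$, which proves the claim.

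Now let $(\dot f_b)$ be as in the statement. Since $R$ contains $\operatorname{End}(V)$, there is $\varphi\in R$ with $\varphi(f_k)=\dot f_k$ for $k\le a$. The claim gives $\dot f_k\in\langle f_k\rangle$ for $k\le a$. Permuting the indices gives the same for every $k$. ∎

### A.2 Twenty-six tangent spaces

Put $\nu=26$ and fix generic $f_1,\dots,f_\nu\in V$. Let $I=(f_1,\dots,f_\nu)$ and $\bar S=S/I$. Because these forms are a regular sequence,
$$\bigoplus_{i\ge0}I^i/I^{i+1}\cong\bar S[X_1,\dots,X_\nu],\tag{7}$$
where $X_b$ corresponds to $f_b$.

**Lemma A.2.** *Let $2\le i\le r$ and $t\le\nu a$. Let $v_{kb}\in V$ be generic for $1\le k\le t$ and $1\le b\le\nu$. Then the monomials of degree $i$ in $v_{k1},\dots,v_{k\nu}$, taken for all $k$ together, are linearly independent in $\bar S$.*

*Proof.* By induction on $t$, it suffices to prove the following. If $Z\subseteq\bar S_{iD/r}$ has dimension at most $\nu^{r+1}a$, and $U\subseteq V$ is a generic subspace of dimension $\nu$, then $\operatorname{Sym}^iU\to\bar S/Z$ is injective.

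Take generic $v_1,\dots,v_{\nu-1}\in V$. Complete $f_1,\dots,f_\nu,v_1,\dots,v_{\nu-1}$ to a regular sequence by adding $y_{2\nu},\dots,y_n\in V$. Let $V'$ be a complement in $V$ to the span of these $n$ forms. The ring $S$ is free over the subring that they generate, and a basis of $V'$ extends to a free basis. So the sum of the spaces $y_l^{i-1}V'\subseteq V^i$ is direct and injects into $\bar S/(v_1,\dots,v_{\nu-1})$. Its dimension is
$$(n-2\nu+1)(a-n)>na/4\ge\dim Z.$$
Since $i$th powers span $V^i$, a generic $v_\nu\in V$ satisfies $v_\nu^i\notin Z+(v_1,\dots,v_{\nu-1})$ in $\bar S$.

Thus, for generic $U$ and generic $x\in U^*$, there is a linear functional $\psi$ on $\bar S/Z$ with $\psi(v^i)=x(v)^i$ for all $v\in U$. To see this, take $v_1,\dots,v_{\nu-1}$ to be a generic basis of $\ker x$. The powers $x^i$ span the dual of $\operatorname{Sym}^iU$, which proves injectivity. ∎

Define
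$$\hat F=\sum_{b\le\nu}f_b^{r-1}V,\qquad F=\hat F/\langle f_1^r,\dots,f_\nu^r\rangle,$$
and let $F_b\subseteq F$ be the image of $f_b^{r-1}V$. Extend $f_1,\dots,f_\nu$ to a basis of $V$, and multiply each $f_b^{r-1}$ by the basis vectors other than $f_b$. By (7), these products form a basis of $F$, after identifying $f_bf_{b'}$ with $f_{b'}f_b$ when $r=2$.

So each $F_b$ is spanned by $\alpha$ basis vectors, and each basis vector lies in at most two of the $F_b$. In particular, $\dim F\ge13\alpha>c$.

**Lemma A.3.** *Let $K\subseteq F$ be a generic subspace of codimension $c$. Then $(f_1,\dots,f_\nu)$ extends to a point of $\Omega$ at which $F\to Q$ is surjective with kernel $K$.*

*Proof.* In $\mathbb C[X_1,\dots,X_\nu,Y_1,\dots,Y_\nu]$, let $P$ be the span of the following three families of powers:
$$X_b^r;\qquad(X_b+\omega Y_b)^r\ \text{ with }\omega^{r-1}=1;\qquad\Big(\sum_b\omega_bY_b\Big)^r\ \text{ with all }\omega_b^r=1 .$$
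We claim that the elements of $P$ of degree at most one in $Y$ form the space
$$\Big\langle X_1^r,\dots,X_\nu^r,\ \sum_bX_b^{r-1}Y_b\Big\rangle.\tag{8}$$

By orthogonality of characters, the third family has the same span as $\sum_bY_b^r$ together with all degree $r$ monomials in $Y$ that are not pure powers. Likewise, modulo $X_b^r$, the second family for a fixed $b$ has the same span as $rX_b^{r-1}Y_b+Y_b^r$ together with the monomials $X_b^{r-i}Y_b^i$ for $2\le i\le r-1$. In a combination of degree at most one in $Y$, none of these extra monomials can occur. Cancelling each $Y_b^r$ forces the binomials to have a common coefficient. This gives exactly (8).

Let $t=\dim F-c\le\nu a$. As $K$ is generic, we may take it to be spanned by the classes of $\sum_bf_b^{r-1}v_{kb}$ for $1\le k\le t$, with generic $v_{kb}\in V$. Let $P_k\subseteq S_D$ be the image of $P$ under $X_b\mapsto f_b$ and $Y_b\mapsto v_{kb}$. The space $P_*=\sum_kP_k$ is spanned by $r$th powers of elements of $V$. We show that $P_*\cap\hat F$ is the preimage of $K$ in $\hat F$.

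It contains this preimage by (8). Conversely, suppose $\phi_k\in P$ and
$$\sum_k\phi_k(f_1,\dots,f_\nu,v_{k1},\dots,v_{k\nu})\in\hat F\subseteq I^{r-1}.$$
Let $i$ be the largest $Y$-degree that occurs in any $\phi_k$. If $i\ge2$, then (7) and Lemma A.2 show that the sum has a nonzero class in $I^{r-i}/I^{r-i+1}$. This is impossible, since $I^{r-1}\subseteq I^{r-i+1}$. So every $\phi_k$ lies in (8), as required.

Finally, adjoin to $P_*$ some $r$th powers of elements of $V$ whose classes form a basis of $S_D/(P_*+\hat F)$. The resulting space $H$ satisfies $H+\hat F=S_D$ and $H\cap\hat F=P_*\cap\hat F$. Hence $S_D/H\cong F/K$ and $\dim H=M$. Extend $f_1^r,\dots,f_\nu^r$ to a basis of $H$ consisting of $r$th powers of elements of $V$. ∎

Put $\beta=c-\alpha$. For $0<\ell<c$, put $\eta=\ell(c-\ell)/c$.

**Lemma A.4.** *Let $f\in\Omega$ be generic, and let $\Lambda\subset Q^*$ be any subspace of dimension $\ell$, with $0<\ell<c$. Then at most 25 indices $b$ satisfy*
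$$\dim(\Lambda\cap T_b^\perp)\ge\frac{\ell\beta}c-\frac\eta8 .$$

*Proof.* Fix $\ell$, and let $k$ be the ceiling of the right side. Then
$$k\ge\ell\Big(\frac\beta c-\frac18\Big)>0,\qquad\alpha-\ell+k\ge(c-\ell)\Big(\frac\alpha c-\frac18\Big)>0 .$$
The $\ell\times\alpha$ matrices of rank at most $\ell-k$ have codimension $\delta=k(\alpha-\ell+k)$. Since $\frac14\le\alpha/c\le\frac34$, we have $\delta\ge\frac5{64}\ell(c-\ell)$.

Consider the variety of linear maps $F\to\mathbb C^\ell$ that have rank at most $\ell-k$ on every $F_b$. Write these maps as matrices in the basis of $F$ above. On any irreducible component, choose a set of entries that is a transcendence basis of the function field. In each of the 26 submatrices belonging to the $F_b$, at least $\delta$ entries are not chosen. Each entry lies in at most two of these submatrices. So the variety has codimension at least
$$13\delta>\ell(c-\ell)=\dim\operatorname{Gr}(\ell,c).$$

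It follows that a generic linear map $\pi:F\to\mathbb C^c$ admits no $\ell$-dimensional $\Lambda\subseteq(\mathbb C^c)^*$ with $\dim(\Lambda\cap\pi(F_b)^\perp)\ge k$ for all $b\le26$. For surjective $\pi$, this property depends only on $\ker\pi$.

By Lemma A.3, there is a point of $\Omega$ at which no $\Lambda$ satisfies the inequality for all $b\le26$. The set of such points is open, because the Grassmann bundle of $Q^*$ is proper over $\Omega$. Now intersect these dense open sets over all $\ell$ and all permutations of the indices. ∎

### A.3 The reduced Jacobian

*Proof of Theorem 2.4.* Fix a generic $f$, and let $w=(w_1,\dots,w_M)$, with $w_b\in\mathbb C^q$, be the columns of $W_L$. The network is $\sum_bw_b\otimes f_b^r$. Varying $w$ contributes $\mathbb C^q\otimes H_h$ to the image of the Jacobian. So, for generic $w$, the codimension of $\mathcal V_{\mathbf d}$ is the dimension of the cokernel of
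$$J_w:\mathcal T\to\mathbb C^q\otimes Q,\qquad(\dot f_b)\mapsto\sum_bw_b\otimes f_b^{r-1}\dot f_b .$$
The dimension of the target minus that of the source is $z-\rho$. It remains to show that $J_w$ is injective or surjective.

A functional that vanishes on the image of $J_w$ can be viewed as a linear map $\lambda:\mathbb C^q\to Q^*$. It satisfies $\lambda(w_b)\in T_b^\perp$ for every $b$.

*Step 1: for generic $w$, every nonzero $\lambda$ with this property is surjective.* Consider the pairs $(\lambda,w)$ with this property for which $\Lambda=\operatorname{im}\lambda$ has a given dimension $0<\ell<c$ and the numbers $k_b=\dim(\Lambda\cap T_b^\perp)$ take given values.

By Lemma A.1, $k_b\le\min\{\ell,\beta\}$. Hence $k_b-\ell\beta/c\le\min\{\ell,c-\ell\}\le2\eta$. Lemma A.4 now gives
$$\sum_bk_b\le\frac{M\ell\beta}c-\frac{M\eta}8+54\eta .$$
Choose first $\Lambda$, then $\lambda$, and then each $w_b\in\lambda^{-1}(T_b^\perp)$. The pairs form a set of dimension at most
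$$\ell(c-\ell)+q\ell+\sum_b(q-\ell+k_b)\ \le\ Mq+\frac{\ell z}c+\eta\Big(c+54-\frac M8\Big).$$
We have $\ell/c\le\eta$. Each of $z$, $c$ and $54$ is at most $N/30$, while $M\ge29N/30$. So the dimension is less than $Mq$, and a generic $w$ belongs to no such pair. There are finitely many choices of $\ell$ and the $k_b$, so Step 1 follows.

*Step 2: if $J_w$ is not surjective, it is injective.* Take a nonzero $\lambda$ that vanishes on $\operatorname{im}J_w$, and let $\xi=(\dot f_b)\in\ker J_w$. The map $J_w$ is linear in $w$, and a generic $w$ maximizes its rank. Hence $J_{w'}\xi\in\operatorname{im}J_w$ for every $w'$. Otherwise $J_{w+\varepsilon w'}$ would have larger rank for small $\varepsilon\ne0$.

Taking $w'$ with a single nonzero column, we get
$$\lambda(v)\big(f_b^{r-1}\dot f_b\big)=0\qquad\text{for all }v\in\mathbb C^q\text{ and all }b.$$
By Step 1, $\lambda$ is onto $Q^*$. So $f_b^{r-1}\dot f_b\in H_h$ for every $b$, and Lemma A.1 gives $\xi=0$. ∎

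## Appendix B: Factoring Monomials

The first proof applies Turán's block construction at many scales. The second extends the splitting used in Walker's alias method [W], which is the case $p=2$.

*Proof of Lemma 2.5.* For integers $1\le p\le R\le m$, partition the variables into $\lfloor R/p\rfloor$ blocks, each of size at most $2mp/R+1$. Let $B(p,R)$ be the set of monomials of degree $p$ supported in a single block. By the pigeonhole principle, every monomial of degree at least $R$ has a divisor in $B(p,R)$. Moreover,
$$|B(p,R)|\le R\,\frac{(3mp/R)^p}{p!}\le R\,(9m/R)^p .$$
Set $B(0,R)=\{1\}$.

For $1\le s\le k$, let $p_s=\lceil sE/k\rceil$ and $R_s=p_1+\dots+p_s$. Then $\frac12kE(s/k)^2\le R_s\le kE$, and $R_k\ge E$. Define
$$G=\bigcup_{s=1}^kB(p_s,R_s)\cdot B(E-p_s,R_k).$$

Take a monomial of degree $kE$. First remove a factor in $B(E-p_s,R_k)$ for each $s$. This is possible because the remaining degree never falls below $R_k$, and it ends at exactly $R_k$. Then remove a factor in $B(p_s,R_s)$ for $s=k,k-1,\dots,1$. Pairing the two factors with index $s$ gives a product of $k$ elements of $G$.

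The $s$th set in the union has size at most
$$(kE)^2\Big(\frac{18m}{kE}\Big)^E(k/s)^{2p_s}.$$
Since $x^{1/x}\le1.45$ for $x\ge1$, we have $(k/s)^{2p_s}\le k^2\,1.45^{2E}$. Sum over $s$ and use $18\cdot1.45^2<40$. ∎

*Proof of Lemma 2.6.* We use induction on $k$. The case $k=1$ is immediate. Let $g=k(p-1)+1$, and let $a_1\le\dots\le a_g$ be the degrees of the monomial in the different colors, padded with zeros. Their sum is $ke$. The $p-1$ smallest sum to at most $(p-1)ke/g\le e$. The $p$ largest sum to at least $pke/g\ge e$.

Let $l$ be the least index with $a_l+\dots+a_{l+p-1}\ge e$. Then $a_l+\dots+a_{l+p-2}\le e$, by the first bound if $l=1$ and by minimality otherwise. So there is a divisor of degree $e$ that contains all of the colors $l,\dots,l+p-2$ and part of the color $l+p-1$. The quotient has degree $(k-1)e$ and uses at most $(k-1)(p-1)+1$ colors, so the induction hypothesis applies. ∎
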